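\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{About Transgressive Under-Yielding in the Chemostat with Variable Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two species kept in two parallel chemostats can remove more nutrient than the better of them does alone. We ask whether the same gain can be obtained in a single tank by varying the flow in time. For any number of species with increasing concave growth rates, the opposite holds: a community maintained by a non-constant periodic flow performs worse than its \emph{worst} member does alone at the mean flow. We also find the best long-run performance over all flows, periodic or not, and, for Monod species, the exact cost of keeping a given community in one tank.\\
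{\bf Key-words.} Chemostat, periodic operation, coexistence, over-yielding, moment problem.
\end{abstract}

\section{Introduction}

A community over-yields transgressively when it outperforms the best of its species grown alone. Heterogeneity in space and fluctuation in time both allow competitors for one resource to coexist, and ecologists expect both to make diversity useful (for fluctuations, see \cite{YL99}).

For space, this was established in the chemostat by Dochain, De Leenheer and Rapaport \cite{DLR12}. When two growth curves cross, one can feed two parallel tanks at a low and a high dilution rate, and put in each the species that suits it. The outflow is cleaner than with either species in both tanks, and can be cleaner than that of the best undivided tank. For two tanks in series, by contrast, the optimal design sustains only one species for a broad class of growth functions \cite{RHM08}.

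For time, the literature deals with coexistence and with performance separately. Competitors can coexist in serial transfer \cite{SL73}, under a periodic flow \cite{BHW85,WZ98} and in self-cycling fermentation \cite{SMW24}. Spatial and temporal variation are compared, as causes of coexistence, in \cite{LM18}. The performance of periodic operation has been analysed for one species \cite{CHKR15,BRT20a,BRT20b}. The closest work is that of Bayen, Rapaport and Tani \cite{BRT20a,BRT20b}, who give conditions under which a periodic flow does or does not beat the constant flow with the same mean. With a concave growth rate it does not. Their analysis relies on the dynamics being scalar.

Here we ask whether time can replace space in \cite{DLR12}. Instead of running two tanks at two dilution rates, can one run a single tank at these rates in turn, or in some cleverer way, and still profit from having several species? We have not found this question in the literature. The answer is that the effect changes sign. Under a non-constant periodic flow, a community releases more nutrient than \emph{each} of its members would at the mean flow (Proposition~\ref{p:periodic}). No flow, periodic or not, saves more than a bounded amount of nutrient over the best monoculture with a by-pass (Proposition~\ref{p:any}). Both results hold for any number of species, under the hypotheses on individual growth rates made in \cite{DLR12}. They come from an extension of Chebyshev's covariance inequality to a community whose composition changes by selection.

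We begin by recalling the case of one species, and then prove these two results. For Monod species we go on to compute the least output compatible with the survival of a given community (Proposition~\ref{p:price}), and show that varying the volume and the feed concentration does not make diversity useful either (Proposition~\ref{p:volume}). Examples show that concavity cannot be dropped, and that the constant flow is essential as the term of comparison.

\section{One species}

Consider a tank of constant volume, with constant input concentration $S^{in}$ and a measurable, locally bounded dilution rate $D(t)\geq0$. Biomass is measured in units of nutrient, which removes the yield coefficient:
\[
\dot S=D(t)(S^{in}-S)-f(S)x,\qquad \dot x=(f(S)-D(t))x .
\]
Except in Section~\ref{s:nonconcave}, every growth function is smooth and satisfies
\[
f(0)=0,\qquad f'>0,\qquad f''\leq0 .
\]
Put $D^*=f(S^{in})$. At a constant dilution rate $d>0$ the nutrient tends to $\lambda(d)$, where $\lambda=f^{-1}$ on $[0,D^*]$ and $\lambda=S^{in}$ beyond. The rate of discharge
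\[
\varphi(d)=d\lambda(d)
\]
is increasing, and convex on $[0,D^*]$. If a fraction $\alpha$ of the flow may by-pass the tank, the best output is
\begin{equation}\label{beta}
\beta(d)=\min_{0\leq\alpha\leq1}\big[\alpha S^{in}+(1-\alpha)\lambda((1-\alpha)d)\big].
\end{equation}
For $0<d<D^*$, one has $\beta(d)=\lambda(d)$ exactly when $S^{in}\geq T^{in}(d):=\varphi'(d)$ \cite[Proposition 2]{DLR12}.

We write $\av{\cdot}_{[u,v]}$ for the mean over $[u,v]$, and $\av{\cdot}$ for the mean over the period or the horizon $[0,T]$. The mean dilution rate, always assumed positive, and the nutrient concentration of the collected outflow are
\[
d=\av D,\qquad S^{out}=\frac{\av{DS}}{d}.
\]
Along a periodic solution with $x>0$ one has $\av{f(S)}=d$ and $\av{DS}=\av{Sf(S)}$; see (\ref{means}) below. The inequalities of Chebyshev and Jensen then give
\begin{equation}\label{one}
S^{out}\geq\av S\geq\lambda(d).
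\end{equation}
This is the known fact that periodic operation does not help one species with concave growth (compare \cite{CHKR15,BRT20b}).

\section{Several species}

With $n$ species the equations are
\begin{equation}\label{model}
\dot S=D(t)(S^{in}-S)-\sum_{i=1}^nf_i(S)x_i,\qquad \dot x_i=(f_i(S)-D(t))x_i .
\end{equation}
The quantities $\lambda_i,\varphi_i,\beta_i,T_i^{in}$ refer to $f_i$. The total biomass $b=\sum x_i$, the proportions $p_i=x_i/b$ and the growth rate of the community $\bar f=\sum p_if_i(S)$ satisfy
\begin{equation}\label{rep}
\dot b=(\bar f-D)b,\qquad \dot p_i=p_i(f_i(S)-\bar f).
\end{equation}

\begin{definition}
A \emph{periodic regime} is a $T$-periodic dilution rate together with a $T$-periodic solution of (\ref{model}) such that $S\geq0$ and $x_i>0$ for all $i$. It shows \emph{transgressive under-yielding} if $S^{out}>\max_i\lambda_i(d)$.
\end{definition}

The sum $z=S+b$ solves $\dot z=D(S^{in}-z)$, so $S+b=S^{in}$ in a periodic regime. The functions $\dot x_i/x_i$, $\dot b/b$ and $(S^{in}-b)\dot b/b$ are derivatives of periodic functions. Hence
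\begin{equation}\label{means}
\av{f_i(S)}=\av{\bar f}=d,\qquad \av{DS}=\av{S\bar f}.
\end{equation}
Moreover $0<S<S^{in}$. Indeed $\dot S\geq-cS$ for some constant $c$, so a periodic $S$ that vanishes once vanishes identically, which (\ref{means}) excludes.

It is useful to see why the proof of (\ref{one}) does not extend. Two parallel tanks with volume fractions $r$ and $1-r$, constant dilution rates $d_1$ and $d_2$, and species $i$ in tank $i$, have the output
\begin{equation}\label{G}
G=\frac{r\varphi_1(d_1)+(1-r)\varphi_2(d_2)}{d},\qquad d=rd_1+(1-r)d_2 .
\end{equation}
Suppose that the graphs of $f_1$ and $f_2$ cross transversally at $(\bar S,\bar D)$, with $0<\bar S<S^{in}$. Then $\min(\varphi_1,\varphi_2)$ has a concave corner at $\bar D$, and $G<\min_i\lambda_i(d)$ can be achieved for every $d$ near $\bar D$. A single tank would give the same output if it could jump between the two steady states. Any proof that it cannot do as well must therefore account for the way in which one species replaces another.

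\subsection{A covariance inequality}

Let $g_1,\dots,g_n$ be continuous nondecreasing functions on a compact interval $I$, and let $s(t)\in I$ be piecewise continuous. Let $p_1,\dots,p_n$ be positive functions with sum one that solve
\begin{equation}\label{repg}
\dot p_i=p_i(g_i(s)-\bar g),\qquad \bar g=\sum_jp_jg_j(s).
\end{equation}
Thus $p_i(t)$ is proportional to $p_i(0)\exp\int_0^tg_i(s)$. We denote by $\hat s$ the derivative of the least concave majorant of $\Sigma(t)=\int_0^ts$ on $[0,T]$. It is nonincreasing, with values in $I$.

The next proof follows the pooling of adjacent violators, an algorithm from isotonic regression \cite{ABERS55}. The point is that selection prevents the covariance of $s$ and $\bar g$ within the pools from decreasing.

\begin{lemma}\label{l:key}
If all the $g_i$ are concave, then
\[
\int_0^Ts\,\bar g\,dt\geq\int_0^T\hat s\,\bar g\,dt .
\]
\end{lemma}

\begin{proof}
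Let $g^v=\sum_ip_i(v)g_i$ be the growth function of the community frozen at time $v$. It is nondecreasing and concave, and $g^v(s(v))=\bar g(v)$. For $u<v$, integrating (\ref{repg}) backwards and using $e^y\geq1+y$ gives
\[
1=\sum_ip_i(u)=\sum_ip_i(v)\exp\int_u^v\big(\bar g-g_i(s)\big)dt\geq1+\int_u^v\big(\bar g-g^v(s)\big)dt .
\]
By Jensen's inequality, $\av{\bar g}_{[u,v]}\leq g^v(\av s_{[u,v]})$. Therefore
\begin{equation}\label{impl}
s(v)\geq\av s_{[u,v]}\quad\Longrightarrow\quad\bar g(v)\geq\av{\bar g}_{[u,v]} .
\end{equation}
Set $C(u,v)=\int_u^v(s-\av s_{[u,v]})\,\bar g\,dt$. At a point $v$ where $s$ is continuous,
\begin{equation}\label{dC}
\partial_vC(u,v)=\big(s(v)-\av s_{[u,v]}\big)\big(\bar g(v)-\av{\bar g}_{[u,v]}\big).
\end{equation}

Assume first that $s$ is a step function. Call $[u,v]$ a \emph{block} if $C(u,v)\geq0$ and $\Sigma$ lies on or below its chord over $[u,v]$. The \emph{level} of the block is the slope $\av s_{[u,v]}$ of this chord. We use three facts.
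\begin{enumerate}
\item[(a)] An interval on which $s$ is constant is a block.
\item[(b)] The union of two adjacent blocks of equal level is a block.
\item[(c)] If $[u,v]$ is a block of level at most $c$, and $s=c$ on $(v,w)$, then $[u,w]$ is a block of level at most $c$.
\end{enumerate}
Fact (a) is clear. In (b) the chords are aligned and the two values of $C$ add up. In (c), the mean $\av s_{[u,t]}$ is nondecreasing and at most $c$ for $t\in[v,w]$. This keeps $\Sigma$ below the new chord, and $C(u,t)$ is nondecreasing by (\ref{impl}) and (\ref{dC}).

We claim that $[0,T]$ can be divided into blocks of strictly decreasing levels. Suppose this has been done for $[0,v]$, and that $s=c$ on the next step $(v,w)$. If $v=0$, or if $c$ is below the last level, append $[v,w]$ by (a). Otherwise move the right end of the last block continuously towards $w$, by (c). Whenever its level reaches that of the preceding block, merge the two by (b), and continue. Each merger lowers the number of blocks, so $w$ is reached after finitely many of them. The claim follows by induction on the steps.

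The chords of these blocks form a concave function which lies above $\Sigma$ and meets it at the ends of every block. This function is the least concave majorant. Thus $\hat s$ equals the level on each block, and $\int_0^T(s-\hat s)\bar g\,dt$ is the sum of the nonnegative numbers $C$.

In general, approximate $s$ uniformly by step functions with values in $I$, keeping $p(0)$ fixed. The functions $\bar g$ and the concave majorants converge uniformly. The derivatives of the majorants are bounded and, by concavity, converge almost everywhere. So the inequality passes to the limit.
\end{proof}

\begin{lemma}\label{l:cov}
Let $s$ and $p$ be $T$-periodic. If the $g_i$ are all concave, or all convex, then
\[
\av{s\bar g}\geq\av s\av{\bar g}.
\]
\end{lemma}

\begin{proof}
In the concave case, move the origin of time to a maximum of the periodic function $\Sigma(t)-t\av s$. Then $\Sigma$ lies below its chord over $[0,T]$, so $\hat s\equiv\av s$, and Lemma~\ref{l:key} applies. In the convex case, the functions $-s(-t)$ and $p(-t)$ solve (\ref{repg}) for the nondecreasing concave functions $y\mapsto-g_i(-y)$. This substitution changes the signs of both $s$ and $\bar g$, and so preserves their covariance.
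\end{proof}

\subsection{Periodic flow}

The following Proposition shows that (\ref{one}) holds for a community, with the \emph{largest} of the break-even concentrations on the right.

\begin{proposition}\label{p:periodic}
Let $\kappa=\min_if_i'(S^{in})$. Every periodic regime satisfies
\[
S^{out}\;\geq\;\av S+\frac\kappa d\big(\av{S^2}-\av S^2\big),\qquad \av S\;\geq\;\max_i\lambda_i(d).
\]
In particular, it shows transgressive under-yielding unless $D$ is constant almost everywhere.
\end{proposition}

\begin{proof}
The functions $g_i(s)=f_i(s)-\kappa s$ are nondecreasing and concave on $[0,S^{in}]$. The proportions solve (\ref{repg}) with $s=S$ and $\bar g=\bar f-\kappa S$. Lemma~\ref{l:cov} and (\ref{means}) give
\[
d\,S^{out}-\kappa\av{S^2}\geq\av S\,(d-\kappa\av S),
\]
which is the first inequality. The second follows from $d=\av{f_i(S)}\leq f_i(\av S)$.

If $S^{out}=\max_i\lambda_i(d)$, then $S$ is constant because $\kappa>0$. In that case $f_i(S)=d$ for all $i$ and $b$ is constant, so $D=\bar f=d$ almost everywhere.
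\end{proof}

\begin{remark}
The Proposition applies to each tank of a parallel configuration with fixed volumes. A periodic operation of such a plant is never better than feeding every tank at its mean flow and keeping in it any one of its residents. In particular, the optimum of \cite{DLR12} cannot be improved by modulating the split of the flow periodically.
\end{remark}

\subsection{Arbitrary flow}

Without periodicity one may exploit a species for a while and then let it disappear. This does not help either.

\begin{proposition}\label{p:any}
Let $0\leq S(0)\leq S^{in}$ and $x_i(0)>0$ for all $i$. There is a constant $K$, depending only on $n$, $S^{in}$ and the initial condition, such that for every $D(\cdot)$ and every horizon $T$,
\begin{equation}\label{any}
S^{out}\geq\min_i\beta_i(d)-\frac{K}{dT}.
\end{equation}
Suppose moreover that $d\to d_\infty>0$ as $T\to\infty$. Then $\liminf S^{out}\geq\lambda_j(d_\infty)$ for every species $j$ such that $T^{-1}\log x_j(T)\to0$.
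\end{proposition}

\begin{proof}
The nutrient stays in $[0,S^{in}]$. With $\Delta(t)=\int_0^tD$ one has $z-S^{in}=(z(0)-S^{in})e^{-\Delta}$, so $b\leq B:=\max(z(0),S^{in})$. Since $S=z-b$ and $D-\bar f=-\dot b/b$,
\[
\int_0^TS(D-\bar f)\,dt=S^{in}\log\frac{b(0)}{b(T)}+b(T)-b(0)+(z(0)-S^{in})\int_0^Te^{-\Delta}(D-\bar f)\,dt .
\]
The integral of $e^{-\Delta}D$ lies in $[0,1]$. That of $e^{-\Delta}\bar f$ lies in $[0,B/b(0)]$, because $e^{-\Delta}=(b/b(0))\exp(-\int_0^t\bar f)$. With $K_0=b(0)+|z(0)-S^{in}|B/b(0)$, we obtain
\begin{equation}\label{e1}
\int_0^TDS\,dt\geq\int_0^TS\bar f\,dt+S^{in}\log\frac{b(0)}{b(T)}-K_0 .
\end{equation}

Fix a species $j$ and let $R=-\log p_j\geq0$, so that $\bar f=f_j(S)+\dot R$. For $0<\theta<S^{in}$, the set $\{\hat S>\theta\}$ is an initial interval of some length $t_\theta$. Hence
\[
\int_0^T\hat S\dot R\,dt=\int_0^{S^{in}}\big(R(t_\theta)-R(0)\big)d\theta\geq S^{in}\log p_j(0),
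\]
and Lemma~\ref{l:key} gives
\begin{equation}\label{e2}
\int_0^TS\bar f\,dt\geq\int_0^T\hat Sf_j(S)\,dt+S^{in}\log p_j(0).
\end{equation}

The set where $\int_0^tS$ is strictly below its concave majorant is a union of disjoint open intervals. On each of them $\hat S$ is the mean of $S$, and outside them $\hat S=S$ almost everywhere. Let $h$ be obtained from $f_j(S)$ by averaging over each of these intervals. By concavity $h\leq f_j(\hat S)$, that is, $\hat S\geq\lambda_j(h)$. Put $e_j=\av{f_j(S)}=\av h$. As $\varphi_j$ is convex on the range of $h$,
\begin{equation}\label{e3}
\int_0^T\hat Sf_j(S)\,dt=\int_0^T\hat Sh\,dt\geq\int_0^T\varphi_j(h)\,dt\geq T\varphi_j(e_j).
\end{equation}
Finally $T(d-e_j)=\log(x_j(0)/x_j(T))$ and $x_j=p_jb$. Combining (\ref{e1})--(\ref{e3}) yields
\begin{equation}\label{master}
\int_0^TDS\,dt\geq T\big[\varphi_j(e_j)+S^{in}(d-e_j)\big]+S^{in}\log p_j(T)-K_0 .
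\end{equation}

Choose $j$ with $p_j(T)\geq1/n$. If $e_j\leq d$, the bracket is at least $d\beta_j(d)$: take $\alpha=1-e_j/d$ in (\ref{beta}). If $e_j>d$, then $\varphi_j(e_j)\geq\varphi_j(d)\geq d\beta_j(d)$ and $T(d-e_j)\geq-\log(B/x_j(0))$. In both cases (\ref{any}) holds with
\[
K=K_0+S^{in}\log\frac{nB}{\min_ix_i(0)} .
\]
For the last statement, divide (\ref{master}) by $T$, and note that $e_j\to d_\infty$ and $x_j/B\leq p_j\leq1$.
\end{proof}

\begin{remark}
For fixed $d$, the bound (\ref{any}) is sharp as $T\to\infty$. Let $\alpha$ achieve $\min_i\beta_i(d)$; necessarily $\alpha<1$. At the constant rate $(1-\alpha)d$, the nutrient tends to $\min_i\lambda_i((1-\alpha)d)$ by competitive exclusion \cite{SW95,RV17}. Run the tank at this rate, and pass the remaining volume $\alpha dT$ during the last unit of time, where $S\leq S^{in}$. Thus the best long-run output of the whole pool of species in one tank is exactly that of the best single species with a by-pass.
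\end{remark}

\section{Monod species}

In this section
\[
f_i(s)=\frac{m_is}{a_i+s},\qquad 0<a_1<\dots<a_n .
\]
Taking the $a_i$ distinct loses nothing: two different Monod functions with the same $a_i$ are proportional, and cannot have the same positive mean. Measuring time by the growth of one chosen species now sharpens Lemma~\ref{l:cov}.

\begin{lemma}\label{l:monod}
Let $S$ be periodic, piecewise continuous and bounded away from zero. Let $p$ be a vector of positive proportions with the same period that solves the second equation of (\ref{rep}). Then
\[
\av{S\bar f}\geq\av{Sf_1(S)},\qquad \av{\bar f/f_1(S)}\leq1\leq\av{\bar f/f_n(S)} .
\]
\end{lemma}

\begin{proof}
Fix $j$. Periodicity of $p_j$ gives $\av{\bar f}=\av{f_j(S)}$. In the time $\tau$ defined by $d\tau=f_j(S)\,dt$, the proportions solve (\ref{repg}) with $g_i=f_i/f_j$, and $\bar g=\bar f/f_j(S)$ has mean one. Suppose that the $g_i$, as functions of some variable $s=\psi(S)$, are nondecreasing, and all concave or all convex. Then Lemma~\ref{l:cov}, rewritten in the time $t$, reads
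\begin{equation}\label{psi}
\av{\psi(S)\bar f}\geq\av{\psi(S)f_j(S)} .
\end{equation}
With $y=1/S$ one has
\[
g_i=\frac{m_i}{m_j}\Big(1-\frac{a_i-a_j}{a_i+S}\Big)=\frac{m_i}{m_ja_i}\Big(a_j+\frac{a_i-a_j}{1+a_iy}\Big).
\]
For $j=1$, the $g_i$ are nondecreasing and concave in $S$, which gives the first inequality. They are also nondecreasing and convex in $-y$. For $j=n$, they are nondecreasing and concave in $y$. Since $1/f_j(S)=(1+a_jy)/m_j$, these two cases of (\ref{psi}) give the other inequalities.
\end{proof}

\subsection{Constant volume}

To build periodic regimes, we prescribe the nutrient and solve for the flow. Call \emph{profile} a Lipschitz periodic function $u$ with values in $(0,S^{in})$. The following Lemma uses neither the Monod form nor concavity.

\begin{lemma}\label{l:build}
Let $u$ be a profile with $\av{f_i(u)}=d$ for all $i$. For all large $N$, and every choice of positive proportions $p(0)$, there is a periodic regime with $S(t)=u(t/N)$, these initial proportions, and mean dilution rate $d$.
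\end{lemma}

\begin{proof}
Take $p_i(t)$ proportional to $p_i(0)\exp\int_0^tf_i(S)$. It is periodic because the means agree. Put
\begin{equation}\label{build}
x_i=p_i\,(S^{in}-S),\qquad D=\bar f+\frac{\dot S}{S^{in}-S}.
\end{equation}
Then (\ref{model}) holds and $\av D=d$. As $\bar f\geq\min_if_i(\min u)>0$ and $\dot S=O(1/N)$, the rate $D$ is positive for $N$ large, uniformly in $p(0)$.
\end{proof}

The least output of a community turns out to be found by plotting the break-even concentrations against the half-saturation constants, and extrapolating to infinity. As in Levins' work \cite{L79}, we read the equations $\av{f_i(S)}=d$ as constraints on the distribution of the resource. The resulting moment problem is solved by the classical quadrature argument of Markov and Krein \cite{KS66}.

\begin{proposition}\label{p:price}
Let $n\geq2$ and $k=\lfloor n/2\rfloor$. Assume that a periodic regime with mean dilution rate $d$ exists, and that the $\lambda_i(d)$ are not all equal. There is a unique rational function $\Lambda$, with numerator and denominator of degree at most $k$, such that
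\[
\Lambda(a_i)=\lambda_i(d)\quad(1\leq i\leq n),\qquad\text{and}\qquad\Lambda(0)=0\ \text{ if $n$ is even}.
\]
Its limit $\Lambda(\infty)$ is finite, and the infimum over all periodic regimes with mean dilution rate $d$ is
\[
\inf S^{out}=\frac{m_1}{d}\,\Lambda(\infty)-a_1 .
\]
\end{proposition}

\begin{proof}
Since $sf_1(s)=m_1s-a_1f_1(s)$, Lemma~\ref{l:monod} and (\ref{means}) show that every regime satisfies
\begin{equation}\label{low}
S^{out}\geq\frac{\av{Sf_1(S)}}d=\frac{m_1}d\av S-a_1 .
\end{equation}

We first bound $\av S$ from below. Let $\mathcal M$ be the set of probability measures $\mu$ on $[0,S^{in}]$ for which every $f_i$ has mean $d$. It contains the distribution of $S$ over a period, for every regime. Let $\mu_0$ be one such distribution. The corresponding $S$ is not constant, because the $\lambda_i(d)$ are not all equal. So the support of $\mu_0$ is a nondegenerate compact interval in $(0,S^{in})$.

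Put $\Pi(s)=\prod_i(a_i+s)$. By partial fractions, $1,f_1,\dots,f_n$ form a basis of $\{q/\Pi:\deg q\leq n\}$. A positive measure $\mu$ on $[0,S^{in}]$ therefore belongs to $\mathcal M$ exactly when $\mu/\Pi$ and $\mu_0/\Pi$ have the same moments of orders $0,\dots,n$. Apply to $\mu_0/\Pi$ the Gauss rule with $k+1$ nodes if $n=2k+1$, and the Gauss--Radau rule with $k+1$ nodes, one fixed at $0$, if $n=2k$. These rules are exact up to degree $n$, their weights are positive, and their free nodes lie in the supporting interval \cite[Section 1.4]{G04}. We obtain
\begin{equation}\label{mustar}
\mu^*=\sum_{l=0}^kw_l\delta_{s_l}\in\mathcal M,\qquad w_l>0,\qquad 0\leq s_0<\dots<s_k<S^{in},\qquad s_0=0\iff n\text{ even}.
\end{equation}
Let $\omega(s)=\prod_{l\geq0}(s-s_l)^2$ for $n$ odd, and $\omega(s)=s\prod_{l\geq1}(s-s_l)^2$ for $n$ even. This polynomial is monic of degree $n+1$, so $s-\omega/\Pi$ has the form $q/\Pi$ with $\deg q\leq n$. Its integral is thus the same for all measures in $\mathcal M$. Writing $\sigma=\sum w_ls_l$, we get
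\begin{equation}\label{markov}
\int s\,\mu(ds)=\sigma+\int\frac{\omega(s)}{\Pi(s)}\,\mu(ds)\geq\sigma\qquad\text{for all }\mu\in\mathcal M .
\end{equation}

Next we identify $\sigma$. Define
\begin{equation}\label{Lambda}
\Lambda(a)=\sum_{l=0}^k\frac{w_ls_l}{a+s_l}\ \Big/\ \sum_{l=0}^k\frac{w_l}{a+s_l}.
\end{equation}
This is a quotient of polynomials of degree at most $k$. It satisfies $\Lambda(\infty)=\sigma$, and $\Lambda(0)=0$ if $s_0=0$. At $a=a_i$ the two sums equal $d/m_i$ and $(1-d/m_i)/a_i$, so $\Lambda(a_i)=a_id/(m_i-d)=\lambda_i(d)$. If $P_1/Q_1$ and $P_2/Q_2$ both meet the interpolation conditions, then $P_1Q_2-P_2Q_1$ has degree at most $2k$ and $2k+1$ zeros. This proves uniqueness. The lower bound on $S^{out}$ follows from (\ref{low}) and (\ref{markov}).

It remains to approach this bound. Let $\Phi(s)=(f_1(s),\dots,f_n(s),s)$, and let $\mathcal K$ be the convex hull of $\Phi([0,S^{in}])$. Let $\mathcal E$ be the set of the vectors $\av{\Phi(u)}$, where $u$ is a profile with $u(0)=S^{in}/2$. This set is convex, since two profiles can be rescaled in time and concatenated. It is dense in $\mathcal K$, since a profile can spend nearly prescribed fractions of its period near prescribed values. Hence $\mathcal E$ contains the interior of $\mathcal K$.

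The mean of $\Phi$ under $\mu_0$ is an interior point. Otherwise a supporting hyperplane would give a nontrivial combination of $1,f_1,\dots,f_n,s$ vanishing on the support of $\mu_0$, whereas these rational functions are linearly independent. For $0<\theta<1$, the mean of $\Phi$ under $(1-\theta)\mu^*+\theta\mu_0$ is then interior too. Letting $\theta\to0$, we find profiles with $\av{f_i(u)}=d$ for all $i$ and $\av u$ arbitrarily close to $\sigma$.

Apply Lemma~\ref{l:build} to such a profile, fix $N$, and let $p_1(0)\to1$. Then $\bar f\to f_1(S)$ uniformly, and $S^{out}\to(m_1/d)\av u-a_1$.
\end{proof}

\begin{remark}\label{r:two}
A periodic regime exists as soon as $\mathcal M$ contains a measure of the form (\ref{mustar}). Indeed, let $q/\Pi$, with $\deg q\leq n$, be nonnegative on $[0,S^{in}]$ and zero at the $s_l$. Then $q$ has $n+1$ zeros counted with multiplicity, so $q=0$. Thus $(d,\dots,d)$ is interior to the projection of $\mathcal K$ on the first $n$ coordinates. It therefore lies in the projection of $\mathcal E$, and Lemma~\ref{l:build} applies. The function $\Lambda$ is given by (\ref{Lambda}) for any such measure.

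For two species whose curves cross at $(\bar S,\bar D)$, with $0<\bar S<S^{in}$, and for $0<d<\bar D$, one can take $\mu^*=(1-d/\bar D)\delta_0+(d/\bar D)\delta_{\bar S}$. Then $\Lambda(\infty)=d\bar S/\bar D$, and
\[
\inf S^{out}=\bar S .
\]
However small the mean flow, a periodic regime that keeps both species cannot bring the outflow below the crossing concentration. Either species alone gives $\lambda_i(d)\to0$ as $d\to0$.
\end{remark}

\subsection{Variable volume}

Now let the inflow $Q^{in}$, the outflow $Q^{out}$ and the feed concentration $S^{in}$ be arbitrary nonnegative, bounded, measurable, $T$-periodic functions:
\begin{equation}\label{vol}
\begin{aligned}
\dot V&=Q^{in}-Q^{out},\\
\tfrac{d}{dt}(VS)&=Q^{in}S^{in}-Q^{out}S-V\textstyle\sum_if_i(S)x_i,\\
\tfrac{d}{dt}(Vx_i)&=Vf_i(S)x_i-Q^{out}x_i .
\end{aligned}
\end{equation}
This covers repeated fed-batch operation. We say that a monoculture \emph{reproduces} a periodic solution if, after a change of time, it has the same $V$, $S$ and total biomass, and receives and releases the same volumes at the same concentrations.

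\begin{proposition}\label{p:volume}
Every positive $T$-periodic solution of (\ref{vol}) is reproduced by each species $j$ alone, with a period $T_j$, and
\[
T_1\leq T\leq T_n .
\]
Thus the species with the smallest half-saturation constant produces the same effluent as the community, in the same vessel, at least as fast.
\end{proposition}

\begin{proof}
The proportions still solve the second equation of (\ref{rep}). The triple $(V,S,b)$ solves the one-species version of (\ref{vol}), with $\bar f$ as growth rate. Define a new time by $d\tau=(\bar f/f_j(S))\,dt$, and multiply both flow rates by $f_j(S)/\bar f$. The volumes exchanged are unaltered, and the equations become those of species $j$ alone. The new period is $T_j=T\av{\bar f/f_j(S)}$, and Lemma~\ref{l:monod} concludes.
\end{proof}

Finitely many instantaneous withdrawals and refills per period leave $p$ unchanged and $S$ piecewise continuous. The same proof therefore applies to serial transfer, and to self-cycling fermentation without decay.

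\section{Numerical examples}

\subsection{Space against time}\label{s:ex}

We take the two species of \cite{DLR12}, numbered by increasing half-saturation constant:
\[
f_1(s)=\frac{s}{0.3+s},\qquad f_2(s)=\frac{2s}{3+s}.
\]
They cross at $\bar S=2.4$, $\bar D=8/9$. Let $S^{in}=40$ and $d=0.88$. The thresholds $T_1^{in}(d)\approx20.5$ and $T_2^{in}(d)\approx6.6$ are below $S^{in}$, so a by-pass is useless. Table~\ref{t} follows from (\ref{G}) and Remark~\ref{r:two}. The same pair of species is better than the best monoculture when separated in space, and worse than the worst when maintained by a periodic flow.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|c}
operation & output\\
\hline
two tanks, $r=0.6$, $d_1=0.8$, $d_2=1$ & $2.018$\\
species 1 alone, constant flow & $2.200$\\
species 2 alone, constant flow & $2.357$\\
both species in one tank, infimum over periodic flows & $2.400$
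\end{tabular}
\caption{\label{t}Outputs for the same total volume and the same mean flow.}
\end{center}
\end{table}

The loss can be much larger with three species. Take $S^{in}=40$, $d=1$, $a=(1,2,3)$ and $\lambda=(2,\,2.1,\,2.19)$, that is, $m_i=1+a_i/\lambda_i$. Then
\[
\Lambda(a)=3.9-\frac{34.2}{a+17},\qquad \frac1{a+\Lambda(a)}=\frac{a+17}{a^2+20.9a+32.1}=\frac{w_0}{a+s_0}+\frac{w_1}{a+s_1},
\]
with $(s_0,s_1)\approx(1.67,\,19.23)$ and $(w_0,w_1)\approx(0.873,\,0.127)$. This measure has the form (\ref{mustar}), so periodic regimes exist, and
\[
\inf S^{out}=1.5\times3.9-1=4.85 .
\]
By comparison, the three pairs have the infima $2.32$, $2.45$ and $2.68$, and no monoculture exceeds $2.19$.

\subsection{Non-concave growth}\label{s:nonconcave}

Without concavity, time can replace space. Keep $S^{in}=40$, and keep the two functions of Section~\ref{s:ex} on $[0,25]$. For a large $L$, extend them as smooth increasing functions with
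\[
f_1(30)=2,\qquad f_2(30)=L,\qquad f_1(35)=L^2,\qquad f_2(35)=2L .
\]

For $d$ near $0.88$, the monocultures gain nothing from this change. The tangent inequality for $\varphi_i$ at $d$ reads
\[
(s-T_i^{in}(d))f_i(s)\geq(\lambda_i(d)-T_i^{in}(d))\,d\qquad(0\leq s\leq25).
\]
It persists for $s>25$, where the left side is positive and the right side negative. Averaging it and using (\ref{means}) gives $S^{out}\geq\lambda_i(d)$ for every periodic regime of species $i$ alone.

For the mixture, let $u$ take the values $1.2,\ 30,\ 3,\ 35$ in turn, during times $0.6,\ t_1,\ 0.4,\ t_2$. Choose $t_1$ and $t_2$ so that $Y(t)=\int_0^t(f_1(u)-f_2(u))$ vanishes at the ends of the second and fourth phases. Then $t_1=O(L^{-1})$ and $t_2=O(L^{-2})$. Apart from its zeros at these ends, $Y$ is positive in the first two phases and negative in the last two. Let $F=f_1(u)$ where $Y\geq0$ and $F=f_2(u)$ where $Y<0$. The two short phases contribute $O(1/L)$, so
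\[
\av F=0.88+O(1/L),\qquad \av{uF}=1.776+O(1/L).
\]
Fix $L$, replace the jumps of $u$ by steep ramps, and adjust $t_2$ so that $Y$ remains periodic. This changes the two means by arbitrarily little. Apply Lemma~\ref{l:build} with $p(0)=(1/2,1/2)$. Since $p_1/p_2=e^{NY(t/N)}$, and $f_1(u)=f_2(u)$ almost everywhere on $\{Y=0\}$, dominated convergence gives $d=\av F$ and $\av{S\bar f}\to\av{uF}$ as $N\to\infty$.

Thus $(d,S^{out})$ can be brought arbitrarily close to $(0.88,\ 1.776/0.88)$, which is the two-tank performance in Table~\ref{t}. The mixture then beats every periodic regime of either monoculture with the same mean flow.

\subsection{Comparison under the same variable flow}

In \cite[Definition 1]{DLR12}, the mixture and the monocultures are compared in the same configuration. If one compares them under the same periodic $D(\cdot)$, the mixture can come first.

Take $S^{in}=2$, Monod species with $a_1=1$ and $a_2=9$, and $S(t)=1+\varepsilon\cos t$ with $\varepsilon$ small. Choose $m_i$ so that $\av{f_i(S)}=1$. With $c_i=a_i/(1+a_i)$, one has $f_i(1)=1+O(\varepsilon^2)$ and
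\[
f_i(1+y)=f_i(1)\big(1+c_iy-c_i(1-c_i)y^2+O(y^3)\big).
\]
For $p(0)=(1/4,3/4)$, formula (\ref{build}) defines a periodic regime with $d=1$ and
\[
D=1+\varepsilon(0.8\cos t-\sin t)+O(\varepsilon^2),\qquad S^{out}=1+0.4\,\varepsilon^2+O(\varepsilon^3).
\]

Under this flow, a periodic regime of species $i$ alone solves $\dot S_i=(D-f_i(S_i))(2-S_i)$. There is at most one, because solutions are ordered and $\av{f_i(S_i)}=1$. The implicit function theorem provides it in the form $S_i=1+\varepsilon u_i+O(\varepsilon^2)$, where
\[
\dot u_i+c_iu_i=0.8\cos t-\sin t,\qquad v_i:=\av{u_i^2}=\frac{0.82}{1+c_i^2}.
\]
The equality $\av{f_i(S_i)}=\av{f_i(S)}$ gives $\av{S_i}=1+(1-c_i)(v_i-\frac12)\varepsilon^2+O(\varepsilon^3)$. The covariance of $D$ and $S_i$ is $c_iv_i\varepsilon^2+O(\varepsilon^3)$. Hence
\[
S_i^{out}=1+\Big(v_i-\frac{1-c_i}2\Big)\varepsilon^2+O(\varepsilon^3).
\]
The coefficient is $0.406$ for species 1 and $0.4030\ldots$ for species 2, and both exceed $0.4$. An experiment at this flow would record a transgressive over-yielding. Yet either species does better than all three cultures once the flow is held constant, since $\lambda_i(1)\leq\av S=1$.

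\section{Conclusion}

For species with concave growth on one nutrient, space and time have opposite effects on performance. Dividing the tank can make a community better than its best member, while a periodic flow makes it worse than its worst member at steady state. Diversity may reduce the damage done by an imposed periodic flow, but it never turns this damage into a gain. For Monod species, the least loss is given by a rational interpolation of data measured on monocultures.

The lower bounds require no stability assumption, and we do not claim that the regimes constructed here are attracting. The proofs use that all species are removed at the same rate and that none enters with the feed. It would be of interest to know how much of the spatial gain can be recovered in one tank with selective retention of biomass, or with a limited re-inoculation.

\end{document}
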